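\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\pval}{\mathsf{pval}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lowf}{\underline{f}}

\title{The Value of Strong Synchronization in Stochastic Games:\\
Computability Above One Half and in Lazy Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
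\maketitle

\begin{abstract}
Strong synchronization asks that, from some point on, every distribution
produced by a probabilistic system put a large mass on one state. We study the
largest mass that a controller can guarantee in a finite turn-based stochastic
game with perfect information. Both players may use randomization and unbounded
memory.

We show that this value can be computed to any precision whenever it exceeds
$1/2$. If the heavy states must be announced in advance, the value is computable
in every game. It is also computable without a threshold in lazy games, where
every end component has a state that no move leaves with certainty. In those
games the largest mass may be replaced by any computable Lipschitz function of
the distribution. In all three cases, randomized finite-memory strategies are
sufficient up to an arbitrarily small error.
\end{abstract}

\section{Introduction}

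A \emph{stochastic game} describes a system whose evolution depends on a
controller, on an adversarial environment, and on chance. Markov decision
processes (MDPs) are the games without an adversary. Classical objectives are
sets of plays, and the value of the game is the probability with which the
controller can enforce such a set.

A game can also describe each member of a large population of identical agents.
The object of interest is then the sequence $X_0,X_1,\dots$ of distributions
over states~\cite{KVAK10}. Doyen, Massart and Shirmohammadi~\cite{DMS11}
proposed to measure a distribution by its largest entry $\norm{X_n}$. They
called the sequence \emph{strongly synchronizing} if $\liminf_n\norm{X_n}=1$,
so that in the long run an observer can name the current state without looking
at it. They showed how to decide whether this can be enforced in an MDP, and
listed two-player games and memory bounds among the remaining questions.

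In this paper we consider the quantity behind that definition in two-player
games, namely
\[
  \sup_\alpha\ \inf_\beta\ \liminf_{n\to\infty}\ \norm{X^{\alpha,\beta}_n},
\]
where $\alpha$ and $\beta$ range over all strategies of the controller and of
the adversary. Value~$1$ needs a cycle of transitions that are free of noise.
For a system without such a cycle, the question is how much synchronization can
be achieved.

Published work on synchronizing objectives treats the extreme thresholds. For
MDPs, the complexity of mass~$1$ is settled in~\cite{DMS19}, and positive mass
is studied in~\cite{DB22}. The closest work is that of Doyen~\cite{Doy22}, who
solves stochastic games in which the mass of a fixed set of states must be equal
or tend to~$1$. There, strong synchronization reduces to a classical game on
states. That reduction has no counterpart below~$1$, where the controller must
trade the mass at one step against the mass at other steps.

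For quantitative properties of sequences of distributions, approximate or robust
verification is available for Markov chains~\cite{AAGT15} and for MDPs with a
unique compact invariant set~\cite{CKVAK11}. For general MDPs there are
template-based methods, which are sound but incomplete~\cite{ANZ25,AGNS26}.
Krishna et al.~\cite{KLRT26} approximate games with an entropy payoff. Their
players observe the distribution, and their payoff is discounted, so that a
finite horizon suffices. For a blind controller no approximation is possible,
even without an adversary, because the supremum acceptance probability of a
probabilistic automaton cannot be approximated~\cite{MHC03}. Our problem also
resembles a game with several reachability objectives, whose Pareto frontier can
be approximated~\cite{ACKWW20}. Here, however, there is one objective for every
step, and the constraint at each step is not convex.

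We prove that the following values can be computed to any precision in finite
turn-based games with perfect information.
\begin{enumerate}
\item In \emph{every} game, the value of strong synchronization when the
controller announces the sequence of heavy states in advance.
\item In \emph{every} game, the value displayed above, provided that it exceeds
$1/2$. This is the range in which the heavy state is unique.
\item In every \emph{lazy} game, the value of $\liminf_n f(X_n)$ for any
computable Lipschitz function~$f$. This covers the norm at all thresholds and
the mass of a set of states as in~\cite{Doy22}.
\end{enumerate}
A game is lazy if each of its end components has a state that every move keeps
unchanged with positive probability. This holds, for instance, if agents
occasionally miss a round. Laziness implies neither ergodicity nor contraction.
In all three cases we compute nearly optimal randomized strategies with finite
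memory. We claim no complexity bound, and games that are not lazy remain open
outside cases 1 and~2.

The proof turns an arbitrary strategy into a finite one of bounded size. It has
two main steps. First, once a strategy has settled in a recurrent part of the
game, the controller can rejoin it from any state of that part, within a time
that depends neither on the strategy nor on the adversary. This is an
adversarial form of Doeblin's coupling argument~\cite{Lin92}. Second, the
controller can settle after a bounded number of decisions, although the
adversary may postpone his own decisions indefinitely. Both steps use end
components~\cite{dA97}, and both keep a small reserve of simulated plays for
each way in which the adversary might behave in the long run.

\section{Definitions}

We write $\dist(S)$ for the set of probability distributions on a finite
set~$S$. For a vector $X$, let $\norm{X}=\max_s\abs{X(s)}$ and
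$\abs{X}=\sum_s\abs{X(s)}$. Vectors are compared entrywise.

\paragraph{Stochastic games.}
A \emph{game} $G=\langle L,\mu_0,\Sigma,\delta\rangle$ has a set $L$ of
$m\ge2$ states, an initial distribution $\mu_0$, a finite set $\Sigma$ of
actions, and a transition function
$\delta:L\times\Sigma\times\Sigma\to\dist(L)$. All probabilities are rational.
In a round that starts in state $\ell$, player~1 chooses an action $a$,
player~2 sees it and chooses an \emph{answer}~$b$, and the next state is drawn
from $\delta(\ell,a,b)$.

\paragraph{Strategies and outcome.}
A \emph{history} at time $t$ is a sequence $h=\ell_0a_0b_0\ell_1\cdots\ell_t$.
Strategies $\alpha$ and $\beta$ of the two players give distributions
$\alpha(h)$ and $\beta(h,a)$ on $\Sigma$. Their \emph{outcome} is the sequence of
laws $X_n^{\alpha,\beta}$ of the state at time~$n$. We freely describe
strategies that make private random choices and remember them. By Kuhn's
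theorem~\cite{Kuh53,Aum64} this gives no new outcomes. In particular, the
outcomes against a fixed $\alpha$ form a convex set. A \emph{finite-memory}
strategy may randomize both its actions and its memory updates.

\paragraph{Synchronizing objectives.}
A \emph{score} is a function $f:\dist(L)\to[0,1]$ with
$\abs{f(X)-f(Y)}\le\abs{X-Y}$, given by an algorithm that approximates it at
rational points. The norm is a score, and so is the mass of a set of states.
Other computable Lipschitz functions become scores after an affine rescaling. We
put
\[
 \val(G,f)=\sup_\alpha\,\inf_\beta\,\liminf_n f(X_n^{\alpha,\beta}),
\]
and write $\val(G)$ when $f$ is the norm. Given a nonempty $T\subseteq L$, a
\emph{prediction} is a sequence $q_0q_1\dots$ of states of~$T$. The
\emph{predicted value} is
\[
 \pval(G,T)=\sup_{\alpha,\;q_0q_1\dots}\ \inf_\beta\ \liminf_n
 X_n^{\alpha,\beta}(q_n).
\]
It measures how well the state can be named by an observer who does not know the
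strategy of the adversary.

\begin{proposition}\label{prop:half}
In every game, $\pval(G,L)\le\val(G)$, with equality if $\val(G)>1/2$.
\end{proposition}

\begin{proof}
The inequality is clear. Let $1/2<\lambda<\val(G)$, and let $\alpha$ ensure
$\liminf_n\norm{X_n}>\lambda$. Fix $\beta_0$, and let $q_n$ be a heaviest state
of $X_n^{\alpha,\beta_0}$. Given $\beta$, choose $k$ with $1/k<2\lambda-1$, and
mix $\beta_0$ and $\beta$ with weights $1-j/k$ and $j/k$, for $0\le j\le k$. For
large $n$, each mixture has a state of mass greater than $\lambda$. In the next
mixture that state has mass greater than $1-\lambda$, so it is again the
heaviest. Hence $X_n^{\alpha,\beta}(q_n)>\lambda$ for large~$n$.
\end{proof}

\begin{example}
If player~2 chooses one of two absorbing states in the first round, then
$\val(G)=1/2$ and $\pval(G,L)=0$. The bound in Proposition~\ref{prop:half} is
therefore sharp.
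\end{example}

For a score $f$ and a vector $Z\ge0$ with $\abs{Z}\le1$, let
$\lowf(Z)=\min\{f(Y)\mid Y\in\dist(L),\ Y\ge Z\}$. This function is monotone. It
satisfies $\abs{\lowf(Z)-\lowf(Z')}\le2\abs{Z-Z'}$, since moving a mass of at
most $\abs{Z-Z'}$ turns a distribution above $Z$ into one above~$Z'$.

\paragraph{Clocks and closed sets.}
For $P\ge1$, a \emph{$P$-position} is a pair $p=(\ell,r)\in L\times\mathbb Z_P$.
A play that is in $\ell$ at time $t$ is in position $(\ell,t\bmod P)$. A
\emph{$P$-move} is a triple $(p,a,b)$. Its successors are the positions
$(\ell',r+1)$ with $\delta(\ell,a,b)(\ell')>0$. For a set $M$ of $P$-moves,
$\Pos(M)$ and $\Act(M)$ are the sets of positions $p$ and of pairs $(p,a)$ that
occur in~$M$.

The set $M$ is \emph{closed} if it is nonempty and all successors of its moves
lie in $\Pos(M)$. Under any strategies, the set $\Inf_P$ of $P$-moves played
infinitely often is almost surely closed. An \emph{exit} of $M$ is a move
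$(p,a,b)\notin M$ with $(p,a)\in\Act(M)$. An \emph{$M$-strategy} is a strategy of
player~2 that never plays an exit of~$M$. Player~1 \emph{respects} $M$ if he
chooses a pair of $\Act(M)$ whenever the position is in $\Pos(M)$.

If $P$ divides $P'$, we identify a set of $P$-moves or $P$-positions with its
preimage modulo~$P'$. Preimages and projections of closed sets are closed. The
\emph{density} of a set of $P$-positions is its cardinality divided by~$P$. If
$M$ is closed, then $\Pos(M)$ has a position for each residue, so its density
lies in $[1,m]$. Counting gives the following fact.

\begin{proposition}\label{prop:density}
Let $S_0\supseteq\dots\supseteq S_m$ be sets of positions with densities in
$[1,m]$. For some $j<m$, the densities of $S_j$ and $S_{j+1}$ differ by less
than~$1$. For this $j$, every subset of $S_j$ that has a position for each
residue meets $S_{j+1}$.
\end{proposition}

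A state $\ell$ is \emph{sticky} if $\delta(\ell,a,b)(\ell)>0$ for all $a,b$. The
game is \emph{lazy} if every closed set of $1$-moves has a sticky state. It is
equivalent to require this of the strongly connected closed sets, which are the
end components.

\begin{example}
Consider three states. In state $1$, player~2 either stays, or gives an answer
that leads to state $2$ with probability $1/2$ and stays otherwise. State $2$
leads to the absorbing state $3$ with probability $1/2$ and stays otherwise. The
game starts in state $1$ and is lazy. For $f(X)=X(1)+X(3)$, player~2 can obtain
$f(X_n)=1/2$ at any chosen time $n\ge1$. Yet $\val(G,f)=1$, because the expected
time spent in state $2$ is at most~$2$. Thus the infimum over $\beta$ cannot be
exchanged with the limit.
\end{example}

\paragraph{The two settings.}
Let $c=(2^m)!$ and $C=c^m$. The $c$-th power of every map from $2^L$ to itself
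is idempotent. We treat two settings together, each with its own modulus $Q$ and
scores~$f_n$.
\begin{itemize}
\item[(L)] The game is lazy, a score $f$ is given, $f_n=f$, and $Q=1$.
\item[(P)] The game is arbitrary, a set $T$ is given, $f_n(X)=X(q_n)$ for a
prediction chosen by player~1, and $Q=C^m$.
\end{itemize}
A strategy $\alpha$, together with a prediction in (P), \emph{guarantees}
$\lambda$ if $\liminf_nf_n(X_n^{\alpha,\beta})\ge\lambda$ for all~$\beta$. Moves
and positions are taken modulo $Q$ unless another modulus is named.

\paragraph{Plans and schedules.}
The next two objects take the place of the path and the cycle in the subset
construction of~\cite{DMS11}. A plan decides where the play settles, and a
schedule says what to do there.

\begin{definition}[Plan]
A \emph{plan} has finitely many \emph{stages}, one of them initial. At the start
of each round, the stage is updated at random, with rational probabilities that
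depend on the stage, the previous move and the current position. A stage that
has been left is never entered again. Each stage either prescribes an action, or
is a \emph{rest stage} $i$ with a closed set $H_i$ of moves. A rest stage $i$ is
entered or kept only in positions of $\Pos(H_i)$, is left after every exit of
$H_i$, and allows all actions that respect~$H_i$.
\end{definition}

A plan defines a finite MDP in which an adversary chooses both the answers and
the actions in rest stages. Each of his strategies gives a vector $\theta$,
where $\theta_i$ is the probability that the last stage is the rest stage~$i$.
Let $\Theta$ be the set of these vectors. In a finite MDP, the vectors of lower
bounds that one strategy can achieve on the probabilities of finitely many
$\omega$-regular events are described by a computable linear
program~\cite{EKVY08}. The events ``the last stage is $i$'', over all stages,
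partition the plays. Hence $\Theta$ is a computable rational polytope.

\begin{definition}[Schedule]
Fix a plan and integers $1\le K<R$. A \emph{letter} for time $s$ consists of
\begin{itemize}
\item the residue $s\bmod Q$ and, in (P), a state $q_s\in T$;
\item for every rest stage $i$ and state $\ell$ with
$(\ell,s\bmod Q)\in\Pos(H_i)$, a strategy $\gamma_{i,s,\ell}$ of player~1 for
$R$ rounds from $\ell$ at time $s$, which respects $H_i$ and has rational
probabilities.
\end{itemize}
A \emph{schedule} is a plan with a periodic sequence of letters, one for each
$s\in\mathbb Z$. Let $\mathcal Y_{i,n}$ be the convex hull of the laws of the
state at time $n$ under the strategies $\gamma_{i,s,\ell}$ with
$n-R<s\le n-K$, against $H_i$-strategies. The \emph{worth} of the schedule is
\begin{equation}\label{eq:worth}
 \min_n\ \min_{\theta\in\Theta}\ \min_{Y_i\in\mathcal Y_{i,n}}\
 \lowf_n\Big(\sum_i\theta_iY_i\Big).
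\end{equation}
\end{definition}

The worth is the minimum of computable Lipschitz functions over finitely many
rational polytopes. It can therefore be computed to any precision.

\section{Synchronizing with a Stable Play}

We fix a strategy $\alpha$ of player~1. We first show that player~2 can bring
$\alpha$ to a stable regime. We then show that player~1 can join this regime in
bounded time, whatever the past of the actual play.

Let $\nu$ be a finitely supported distribution on histories. A play \emph{from}
$\nu$ draws a history from $\nu$ and continues it with $\alpha$ against a
strategy $\beta$, which may depend on the draw. We write $X_n^{\nu,\beta}$ for
the law of its state at time~$n$. Times are always counted from the beginning of
the history, and are taken beyond the support of~$\nu$.

\begin{definition}[Stable pair]
Let $E$ be a closed set of moves. The pair $(\nu,E)$ is \emph{$\eta$-stable} if
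the following hold for plays from~$\nu$.
\begin{itemize}
\item[(S1)] Under every $E$-strategy, all further moves lie in $E$ with
probability at least $1-\eta$.
\item[(S2)] For every time $t$ and move $e\in E$, every $E$-strategy can be
changed from time $t$ on into an $E$-strategy under which $e$ is played at or
after time $t$ with probability at least $1-\eta$.
\end{itemize}
\end{definition}

Stability is preserved by mixing distributions with the same set~$E$. It is also
preserved by replacing $\nu$ with the law of the history at a later time under
an $E$-strategy. We identify a history with its Dirac distribution.

\begin{lemma}\label{lem:stable}
Let $M$ be a closed set of moves and $\eta>0$. From every history there is an
$M$-strategy under which, almost surely, no exit of $E=\Inf_Q$ belongs to $M$,
and $(h_t,E)$ is $\eta$-stable for all sufficiently long prefixes $h_t$ of the
play.
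\end{lemma}

\begin{proof}
For a set $Z$ of histories, let $\rho_Z(h)$ be the supremum, over
$M$-strategies, of the probability of visiting $Z$ strictly after~$h$. Under
every $M$-strategy, $\rho_Z(h_t)$ is a bounded supermartingale, and so it
converges. For a move $e$, let $Z_e$ be the set of histories whose last move is
$e$, and let $Z'_e=\{h\mid\rho_{Z_e}(h)\le1-\eta/3\}$.

Player~2 cycles through these finitely many sets. When the turn of $Z$ comes at
a history $h$, he spends a finite number of rounds visiting $Z$ with probability
at least $\rho_Z(h)/2$. By the conditional Borel--Cantelli lemma, almost surely
each of the sets $Z$ is visited infinitely often or has $\rho_Z(h_t)\to0$.

Let $(p,a)\in\Act(E)$, and let $e=(p,a,b)$ not be an exit of~$M$. Then
$\rho_{Z_e}(h_t)$ is at least the conditional probability that $(p,a)$ occurs
infinitely often. This tends to $1$ by L\'evy's zero-one law. Hence $e\in E$,
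and $Z'_e$ is visited finitely often. Conversely, no move of $E$ is an exit
of~$M$. So no exit of $E$ lies in $M$, and $E$-strategies and $M$-strategies
allow the same answers on $\Act(E)$.

For large $t$, the history $h_t$ lies in no $Z'_e$ with $e\in E$, and
\[
 \sum_{e\notin E}\rho_{Z_e}(h_t)+\sum_{e\in E}\rho_{Z'_e}(h_t)\le\eta/3 .
\]
Thus, under every $M$-strategy from $h_t$, with probability at least $1-\eta/3$
the play stays in $E$ and avoids all $Z'_e$ with $e\in E$. The same holds for
$E$-strategies, because the two classes agree until $\alpha$ leaves $\Act(E)$.
This gives (S1).

For (S2), continue at the given time, from each history outside $Z'_e$, with an
$M$-strategy that plays $e$ with probability at least $1-\eta/3$. The combined
strategy still leaves $E$ with probability at most $\eta/3$. So it plays $e$
before leaving $E$ with probability at least $1-\eta$. After leaving $E$ it can
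be completed to an $E$-strategy.
\end{proof}

A play can be joined only in a suitable phase. To deal with this, we coarsen the
clock. Call a closed set $E$ of moves \emph{admissible} if we are in (L), or if
we are in (P) and $E$ has no exit. Its \emph{hull} $\hat E$ is a closed set of
$P$-moves, defined as follows.
\begin{itemize}
\item In (L), $P=1$ and $\hat E=E$.
\item In (P), let $E_j$ be the projection of $E$ modulo $C^j$, for
$0\le j\le m$. Take the least $j$ given by Proposition~\ref{prop:density} for
the sets $\Pos(E_j)$, and put $P=C^j$ and $\hat E=E_j$.
\end{itemize}
In both cases $E\subseteq\hat E$, and the two sets have the same exits. A
\emph{region} of $\hat E$ is a closed set $M\subseteq\hat E$ of $CP$-moves such
that $\Act(M)$ contains every pair of $\Act(\hat E)$ whose position is in
$\Pos(M)$. We use the following property.
\begin{itemize}
\item[($\star$)] For every region $M$ there is a move $e\in E$ that can be
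played only in positions of $\Pos(M)$.
\end{itemize}
In (P), this holds because $\Pos(M)\subseteq\Pos(E_j)$ meets $\Pos(E_{j+1})$. In
(L), the region has a sticky state. Being closed, it has this state at every
residue, and any move of $E$ from this state will do.

The next lemma says that player~2 cannot avoid a family of plays that has one
member in every region.

\begin{lemma}\label{lem:hit}
One can compute an integer $K_0$ and a rational $\kappa>0$ with the following
property. Let $H$ be a hull and $s$ a time. For each region $M$, let
$x^M_s,x^M_{s+1},\dots$ be the state distributions of a play that is in
$\Pos(M)$ at time $s$, where player~1 respects $M$ and player~2 answers
uniformly among the moves of~$M$. Let $\ell_s,\ell_{s+1},\dots$ be the states of
a separate play that starts in $\Pos(H)$, where player~1 chooses uniformly among
the actions that respect $H$ and player~2 uses any $H$-strategy. Then
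\[
 \Ex\sum_{t=s}^{s+K_0-1}\ \sum_M x^M_t(\ell_t)\ \ge\ \kappa .
\]
\end{lemma}

\begin{proof}
We first show that the sum over all $t\ge s$ has positive expectation. Suppose
that it is almost surely zero. Let $P$ be the modulus of $H$, and let
$M_j=\Inf_{c^jP}$ for the separate play, for $0\le j\le m$. Almost surely every
$M_j$ is a region, because player~1 chooses uniformly. Apply
Proposition~\ref{prop:density} to the sets $\Pos(M_j)$. On some event $A$ of
positive probability, it gives a fixed index $j$, with fixed sets $M_j=M$ and
$M_{j+1}=M'$. Put $D=c^{j+1}P$.

For $B\subseteq L$, let $\Pre_t(B)$ be the set of states that have, at time $t$,
a pair in $\Act(M)$ all of whose moves in $M$ lead surely into~$B$. The support
$B_t$ of $x^M_t$ satisfies $B_t\subseteq\Pre_t(B_{t+1})$. The operators $\Pre_t$
are monotone and have period $D/c$. Hence
$F_t=\Pre_t\circ\dots\circ\Pre_{t+D-1}$ is a $c$-th power, so it is idempotent,
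and $F_{t+D}=F_t$. The set $W_t=F_t(B_{t+D})$ therefore satisfies
\[
 \emptyset\ne B_t\subseteq W_t\subseteq F_t(F_t(B_{t+2D}))=W_{t+D}.
\]
The $D$-positions $(\ell,t\bmod D)$ with $\ell\in W_t$ and $s\le t<s+D$ lie in
$\Pos(M)$ and cover every residue. So one of them lies in $\Pos(M')$. It follows
that, on $A$, we have $\ell_t\in W_t$ infinitely often.

Whenever $\ell_t\in W_t$, player~1 chooses the actions that witness this during
the next $D$ rounds with probability at least $\abs{\Sigma}^{-D}$. In that case,
a move outside $M$ is played or $\ell_{t+D}\in B_{t+D}$. Almost surely on $A$,
one of these happens infinitely often. The first contradicts $M_j=M$, and the
second contradicts our supposition.

There are finitely many hulls, and only $s\bmod CP$ matters. The initial
distributions and strategies in the statement range over a compact space. The
expected partial sums are continuous on this space and nondecreasing in the
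number of terms. At each point one of them is positive, so by compactness
suitable $K_0$ and $\kappa$ exist. For given $K_0$ and $\kappa$ the statement is
a first-order sentence over the reals, which is decidable~\cite{Tar51}. They can
thus be found by search.
\end{proof}

\begin{lemma}\label{lem:join}
From the game and a rational $0<\eps\le1/4$, one can compute an integer $K$,
independent of $\alpha$, with the following property. Let $(\nu,E)$ be
$\eps$-stable, with $E$ admissible. Let $s$ be sufficiently large, and let
$\ell$ be a state whose position at time $s$ is in $\Pos(\hat E)$. Then player~1
has a strategy $\gamma$ from $\ell$ at time $s$ that respects $\hat E$, such
that for every $E$-strategy $\beta$ there is an $E$-strategy $\beta'$ with
\[
 \abs{X_n^{\gamma,\beta}-X_n^{\nu,\beta'}}\le12\eps
 \qquad\text{for all } n\ge s+K .
\]
\end{lemma}

\begin{proof}
Let $\alpha'$ be obtained from $\alpha$ by replacing each action that does not
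respect $\hat E$ with one that does. By (S1), against any $E$-strategy, this
changes the play from $\nu$ with probability at most~$\eps$. We use $\alpha'$
until the last line of the proof.

\emph{Probes.} Let $M$ be a region. By ($\star$) and (S2), player~2 has an
$E$-strategy from $\nu$ that reaches $\Pos(M)$ before some fixed time with
probability at least $1-3\eps$. From then on, let him answer uniformly among the
moves of $M$, so that the play stays in~$M$. We call this $E$-strategy the
\emph{probe} for~$M$. Take $s$ beyond the fixed times of all regions. For
$t\ge s$, let $\pi^M_t$ be the law of the history of the probe at time $t$,
conditioned on its success.

\emph{Offers.} Let $u$ be the number of regions and $\xi=\eps/u$. Divide the time
from $s$ on into blocks of $K_0$ rounds. Along a play $\omega$ from $\ell$, with
states $\ell_s,\ell_{s+1},\dots$, we keep for each region a measure on histories
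of the current length. We call it the \emph{reserve} of the region. Reserves are
initially zero, and at time $t$ we do the following.
\begin{enumerate}
\item If a block starts, add to the reserve of each $M$ the multiple of
$\pi^M_t$ that brings its mass to~$\xi$.
\item Remove from all reserves the histories that end in $\ell_t$. The sum of the
removed measures is the \emph{offer}~$o_t$.
\item Advance each reserve by one round of $\alpha'$ against its probe.
\end{enumerate}

Let $\omega$ be generated by uniform actions that respect $\hat E$,
against~$\beta$. Condition on $\omega$ up to the start of a block. Let
$\xi x^M_t$ be the state marginal that the reserve of $M$ would have at time $t$
if nothing were removed during the block. For every $M$ and every $t$ in the
block, the mass offered in the block is at least $\xi x^M_t(\ell_t)$. By
Lemma~\ref{lem:hit}, its conditional expectation is at least
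$\chi=\xi\kappa/(uK_0)$. The mass offered in a block is at most~$\eps$. Hence
the expected number of blocks until the total offer reaches $1$ is at most
$2/\chi$.

Let $K$ be the maximum of $K_0\lceil2/(\chi\eps)\rceil$ over all hulls. Call
$\omega$ \emph{complete} if its total offer before time $s+K$ is at least~$1$.
By Markov's inequality, this has probability at least $1-\eps$.

\emph{The strategy $\gamma$.} Player~1 draws $U$ uniformly from $[0,1)$. He plays
uniform actions that respect $\hat E$ until the first time $t$ at which the
total offer exceeds~$U$. He then draws a history from $o_t/\abs{o_t}$. This
history ends in the current state at the current time, and he continues with
$\alpha'$ as if it were the true one. We may generate $\omega$ independently of
$U$, and let the actual play follow $\omega$ until the switch. Given a complete
$\omega$, the law $o$ of the history drawn satisfies $o\le\sum_to_t$, where the
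sum stops with the block in which the total reaches~$1$.

\emph{The strategy $\beta'$.} Player~2 privately samples $\omega$. If it is not
complete, he uses any $E$-strategy. Otherwise, consider the additions made in
step~1, up to and including the block just mentioned. Their total mass is at
most $1+u\xi=1+\eps$. He picks one of them in proportion to its mass, say the
addition for $M$ at time $t$, and plays the probe for~$M$. He waits for the
first time $t'\ge t$ at which his state is $\ell_{t'}$. From then on he answers
as $\beta$ would after the prefix of $\omega$ up to $t'$, followed by the moves
played since. This is an $E$-strategy.

Given a complete $\omega$, the law of his history at time $t'$ is at least
\[
 \frac{1-3\eps}{1+\eps}\sum_to_t\ \ge\ (1-4\eps)\,o .
\]
Given $\omega$ and this history, the two plays evolve by the same rules. They can
therefore be coupled so that they agree from time $s+K$ on with probability at
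least $1-5\eps$. Returning from $\alpha'$ to $\alpha$ lowers this to $1-6\eps$,
which gives the bound.
\end{proof}

\section{Synchronizing Objectives for Stochastic Games}

We now replace the transient behaviour of a strategy by a plan of bounded size.
Player~1 does not know which moves will recur. For each candidate set $M$, he
privately simulates a future in which player~2 keeps to~$M$. When the actual
play allows it, he jumps to the end of this future with a small probability.

\begin{lemma}\label{lem:plan}
From the game and a rational $0<\eps\le1/4$, one can compute a finite list of
plans with the following property. Suppose that $\alpha$ guarantees~$\lambda$.
Then there are a plan in the list, a set $I$ of its rest stages, and
$\eps$-stable pairs $(\nu_i,E_i)$ for $i\in I$, with $E_i$ admissible and
$H_i=\hat E_i$, such that
\[
 \liminf_n\ \lowf_n\Big(\sum_{i\in I}\theta_iX_n^{\nu_i,\beta_i}\Big)
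 \ \ge\ \lambda-10\eps
\]
for all $\theta\in\Theta$ and all $E_i$-strategies $\beta_i$.
\end{lemma}

\begin{proof}
We use a parameter $0<\eta\le\eps$, which is fixed below.

\emph{Options.} An \emph{option} is of one of three kinds.
\begin{itemize}
\item A \emph{deviation} is a history $g$ with an action~$a$. Its \emph{type} is
$(p,a)$, where $p$ is the position of~$g$. It is \emph{available} at~$p$.
\item A \emph{target} is an $\eta$-stable pair $(g,E)$, where $g$ is a history
and $E$ is admissible. Its type is $E$, and its \emph{set} is~$\hat E$.
\item In (P) there is also a null option $\bot$, of type $\bot$, whose set
consists of all moves.
\end{itemize}
An option with set $H$ is available at the positions of $\Pos(H)$. An option
\emph{suits} a closed set $M$ if it is available somewhere in $\Pos(M)$, and
either it is a deviation whose type is not in $\Act(M)$, or its set has no exit
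in~$M$. These notions depend only on the type.

Given a history $h$ with position in $\Pos(M)$, we \emph{draw an option for $M$}
as follows. Run $\alpha$ from $h$ against the strategy of
Lemma~\ref{lem:stable}. If $\alpha$ chooses a pair outside $\Act(M)$, stop and
return this deviation. Otherwise, stop at the first history $g$ such that
$(g,E)$ is $\eta$-stable for some closed $E\subseteq M$ with no exit in~$M$. One
of the two cases occurs almost surely. In the second case we proceed as follows.
\begin{itemize}
\item In (L), return $(g,E)$.
\item In (P), continue from $g$ with Lemma~\ref{lem:stable} for the set of all
moves, until a target $(g',E')$ is reached. Return it if $\Pos(E')$ meets
$\Pos(M)$, and return $\bot$ otherwise.
\end{itemize}
The result suits~$M$. We condition on termination within a finite time, chosen
so that this has probability at least $1-\eta$. The draw then has finite
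support.

\emph{The simulation.} Let $k$ be the number of closed sets of moves, and let
$\zeta=\eps/k$. Player~1 has one \emph{slot} for each closed set, initially
empty. He also has a \emph{current item}, initially the history $\ell_0$. Each
stored option has weight $\zeta$. The current item has the rest of a total
weight $1$, hence at least $1-\eps$. A round in position $p$ has three steps.
\begin{enumerate}
\item If the current item is a history $h$, each empty slot $M$ with
$p\in\Pos(M)$ receives an option drawn for $M$ from~$h$.
\item The stored options available at $p$ are removed from their slots. The new
current item is chosen among them and the old one, in proportion to their
weights.
\item If the current item is a history $h$, player~1 draws $a$ from $\alpha(h)$.
If it is a deviation $(h,a)$, he takes that action. In both cases he plays $a$,
and after the answer $b$ and the successor $\ell'$ the current item becomes
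$hab\ell'$. If the current item is a target or $\bot$, he \emph{rests} in its
set, and all actions that respect this set are allowed.
\end{enumerate}
Suppose that he rests on a target $(g,E)$, and player~2 plays an exit $(p,a,b)$
with successor~$\ell'$. This happens only in (L). By (S2), there is an
$E$-strategy from $g$ that reaches, in bounded time and with probability at
least $1-2\eta$, a history $g'$ in position $p$ at which $\alpha$ chooses~$a$.
Player~1 draws $g'$ conditioned on this event, and the current item becomes
$g'ab\ell'$. Thus a current history is always in the position of the actual
play.

Call a round \emph{free} if it starts with a history as the current item. Call
it \emph{active} if it is free or some stored option is available. Nothing
changes in steps 1 and~2 of the other rounds.

\emph{There are few active rounds.} Keep only the position, the types of the
stored options, and the type of the current item if it is an option. Let an
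adversary choose the answers, the actions taken from histories, the allowed
actions at rest, and any suiting types in step~1. This is a finite MDP that
depends on neither $\alpha$ nor $\eta$, and the simulation follows one of its
strategies. We claim that none of its end components contains an active round.

Suppose that one does, and let the adversary play uniformly inside it. Let $M$
be the set of moves of the game that it uses. This set is closed, and almost
surely all its moves recur. An active round that is not free empties a slot, and
slots are filled only in free rounds. So almost surely there are infinitely many
free rounds.

After step~1 of a free round, slot $M$ holds an option. This option is available
at some position of $\Pos(M)$, so it is eventually removed, and it is then
chosen with probability at least~$\zeta$. It cannot be a deviation, since that
would produce a move outside~$M$. If it is chosen, player~1 therefore rests in a
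set with no exit in~$M$. Each of the other stored options is later chosen with
probability at most $\zeta/(1-\eps)$, and $k\zeta/(1-\eps)<1$. So with positive
probability no further round is free. This contradiction proves the claim.

By the claim, the maximal expected number of active rounds is finite and
computable~\cite{dA97}. Compute $J\ge1$ such that more than $J$ active rounds
occur with probability at most~$\eps$. Now fix $\eta=\eps/(4J)$.

\emph{The plan.} For each active round, record the previous move, the position,
the types drawn, the choice made in step~2, and the action if player~1 does not
rest. The stages are the records of at most $J$ rounds. One more stage, which
prescribes a fixed action forever, is entered in all other situations. The
number of stages has a computable bound. A record that ends with resting is a
rest stage, with the corresponding set.

The simulated histories are hidden. Their conditional law, given everything that
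the adversary has seen, depends only on the record. Indeed, they change only in
active rounds and after exits, and each exit is recorded in the next round. So
the law of the next stage depends only on the stage, the previous move and the
position. Up to rounding, which we do at the end, this defines a plan.

Let $I$ be the set of rest stages whose current item is a target. For $i\in I$,
let $E_i$ be its type and $\nu_i$ the conditional law of its history. The pair
$(\nu_i,E_i)$ is a mixture of $\eta$-stable pairs, so it is $\eps$-stable.

\emph{Comparison with $\alpha$.} Let $\mathcal T$ be the finite set of targets
that can occur in the plan. Fix $\theta\in\Theta$, and put
\[
 \hat\theta(g,E)=\sum_{i\in I:\ E_i=E}\theta_i\,\nu_i(g).
\]
In (P), also fix a position $p^*$. Given $x\in[0,1]^{\mathcal T}$, consider the
following problem for player~2 against~$\alpha$. At a history $g$ he may stop,
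name a target $(g,E)\in\mathcal T$, and pay $x(g,E)$. If he never stops he pays
$1$, except that in (P) he pays $0$ on plays that visit $p^*$ finitely often.

Let $w(h)$ be the infimum of his expected cost from $h$, and let $w(h,a)$ be the
infimum once $\alpha$ has chosen~$a$. Along any play against $\alpha$, these
numbers form a bounded submartingale. Give a target $(g,E)$ the value $w(g)$,
which is at most $x(g,E)$, and give $\bot$ the value~$0$.

An option drawn for $M$ from $h$ has expected value at least $w(h)-2\eta$. In
(L) this follows by optional stopping, with a loss of at most $\eta$ from
conditioning. In (P), replacing targets by $\bot$ loses at most another $\eta$,
as the following two cases show.
\begin{itemize}
\item If $p^*\notin\Pos(M)$, then $w(g)\le\eta$ at the intermediate history $g$,
by (S1) and $E\subseteq M$.
\item If $p^*\in\Pos(M)$, then a replaced target $(g',E')$ has
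$p^*\notin\Pos(E')$, so $w(g')\le\eta$ by (S1).
\end{itemize}

Let $\Phi$ be the weighted sum of the values of the current item and of the
stored options. In expectation, step~1 lowers $\Phi$ by at most $2\eta$, and
step~2 preserves it. Step~3 does not lower it, except by at most $2\eta$ after
an exit. We stop the simulation when it would start active round $J+1$, so the
total expected loss is at most $4J\eta=\eps$. The stored options have total
weight at most $\eps$, and the simulation is stopped with probability at
most~$\eps$. On all other plays, the last stage is a rest stage. Therefore
\begin{equation}\label{eq:cost}
 \sum_\ell\mu_0(\ell)\,w(\ell)\ \le\
 \sum_{A\in\mathcal T}\hat\theta(A)\,x(A)+3\eps .
\end{equation}

A strategy in the stopping problem determines the probability $\theta'(A)$ of
naming each target $A$, and the probability $z$ of never stopping and
paying~$1$. These pairs $(\theta',z)$ form a bounded convex set that does not
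depend on~$x$. Since \eqref{eq:cost} holds for every $x$, the minimax theorem
gives a single strategy with
\[
 z+\sum_{A\in\mathcal T}\max\{0,\ \theta'(A)-\hat\theta(A)\}\ \le\ 4\eps .
\]
Let $\beta$ follow this strategy. After naming $(g,E)$, it picks $i$ with
$E_i=E$ with probability $\theta_i\nu_i(g)/\hat\theta(g,E)$ and continues with
$\beta_i$. If $\hat\theta(g,E)=0$, it continues arbitrarily. Put
$Z_n=\sum_{i\in I}\theta_iX_n^{\nu_i,\beta_i}$. For large $n$ we have
\[
 X_n^{\alpha,\beta}\ \le\ Z_n+V_n+V'_n,
\]
where $V_n\ge0$ has mass at most $4\eps$, and $V'_n$ is the contribution of the
plays that never stop and cost~$0$.

In (L), $V'_n=0$. Every distribution $Y\ge Z_n$ is then within distance $8\eps$
of $X_n^{\alpha,\beta}$. In (P), $V'_n(q_n)$ tends to $0$ along the times $n$
with $(q_n,n\bmod Q)=p^*$. So $Z_n(q_n)\ge\lambda-4\eps-o(1)$ along these times,
and there are finitely many choices of~$p^*$. In both settings
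$\liminf_n\lowf_n(Z_n)\ge\lambda-8\eps$.

Finally, a play of the plan involves at most $J$ random updates of the stage.
Round their probabilities to a sufficiently fine computable grid, without
enlarging their supports. For every strategy of the adversary, this changes
$\theta$ by at most $\eps$, and hence changes $\lowf_n(Z_n)$ by at most $2\eps$.
The rounded plan belongs to a computable finite list.
\end{proof}

We can now characterize what player~1 can guarantee.

\begin{theorem}\label{thm:char}
In settings \textup{(L)} and \textup{(P)}, given a rational $0<\eps\le1/4$, one
can compute a finite list of schedules such that:
\begin{enumerate}
\item if a schedule in the list has worth $\lambda$, then it yields a
finite-memory strategy, with a periodic prediction in \textup{(P)}, that
guarantees $\lambda-2\eps$;
\item if some strategy guarantees $\lambda$, then some schedule in the list has
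worth at least $\lambda-39\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K$ be given by Lemma~\ref{lem:join}, and let $R=\lceil K/\eps\rceil$. Choose
a grid such that every $R$-round strategy of player~1 can be rounded to it,
without enlarging supports, while changing each distribution of each outcome by
at most~$\eps$. For each plan of Lemma~\ref{lem:plan}, the letters with
probabilities in this grid form a finite alphabet, say of size~$N$. The list
consists of the schedules over these plans and alphabets with period at
most~$N^R$.

\medskip\noindent\emph{Sufficient condition.}
Player~1 draws an offset uniformly from $\mathbb Z_R$ and follows the plan.
Suppose that he is in a rest stage $i$ and a state $\ell$, at a time $s$
congruent to the offset. He then starts $\gamma_{i,s,\ell}$, and follows it for
$R$ rounds or until the stage changes. At all other times in a rest stage he
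takes a fixed allowed action. This strategy has finite memory. In (P) the
prediction is read from the letters.

Fix $\beta$. Together with these choices, it is a strategy of the adversary of
the plan, and so it gives a vector $\theta\in\Theta$. For a time $n$, let $s$ be
the time in $(n-R,n]$ that is congruent to the offset. Let $\theta_{i,n}$ be the
probability that the stage at time $s$ is~$i$. Every play has a last stage.
Hence $\theta_{i,n}\to\theta_i$, and the probability that the stage changes
after time $s$ tends to~$0$.

On the event that the stage at time $s$ is a rest stage $i$, modify the play as
follows. If $s\le n-K$, let player~1 keep to $\gamma_{i,s,\ell}$ until time $n$,
and replace every exit of $H_i$ by a move of~$H_i$. This affects only plays on
which the stage changes. If $s>n-K$, which has probability $K/R\le\eps$, redraw
the state at time $n$ from an element of $\mathcal Y_{i,n}$.

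By convexity, the modified law at time $n$ dominates $\sum_i\theta_{i,n}Y_i$ for
some $Y_i\in\mathcal Y_{i,n}$. Its distance from the true law $X_n$ is at most
$2\eps+o(1)$. Thus $f_n(X_n)\ge\lambda-2\eps-o(1)$.

\medskip\noindent\emph{Necessary condition.}
Let $\alpha$ guarantee $\lambda$, and take the plan and the pairs $(\nu_i,E_i)$
of Lemma~\ref{lem:plan}. We first make the bound of that lemma uniform, by an
argument of Baire category type. Let $\Theta'\subseteq\Theta$ be a finite
$\eps$-net. We claim that there are a time $t$ and $E_i$-strategies up to time
$t$ all of whose continuations $\beta_i$ by $E_i$-strategies satisfy
\begin{equation}\label{eq:uniform}
 \lowf_n\Big(\sum_{i\in I}\theta_iX_n^{\nu_i,\beta_i}\Big)\ge\lambda-11\eps
 \qquad\text{for all } n\ge t \text{ and } \theta\in\Theta' .
\end{equation}
Otherwise, every family of finite strategies could be extended to produce one
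more violation. Repeating this, we would obtain strategies that violate
\eqref{eq:uniform} infinitely often for one $\theta\in\Theta'$, contrary to
Lemma~\ref{lem:plan}.

Replace each $\nu_i$ by the law of the history at time $t$ under these finite
strategies. The pairs remain $\eps$-stable. Let $\mathcal X_{i,n}$ be the convex
set of all $X_n^{\nu_i,\beta_i}$, where $\beta_i$ is an $E_i$-strategy from the
new~$\nu_i$. Then
\[
 \lowf_n\Big(\sum_{i\in I}\theta_iY_i\Big)\ge\lambda-13\eps
 \qquad\text{for all } n\ge t,\ \theta\in\Theta,\ Y_i\in\mathcal X_{i,n}.
\]

For all large $s$, form a letter as follows. For $i\in I$, take the first $R$
rounds of the strategies of Lemma~\ref{lem:join}, rounded to the grid. For the
other rest stages, take any pure strategies that respect their sets. In (P),
take $q_s$ from the given prediction.

Define $\mathcal Y_{i,n}$ from this sequence of letters, which need not be
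periodic. For $i\in I$ and large $n$, every element of $\mathcal Y_{i,n}$ is
within distance $13\eps$ of the convex set $\mathcal X_{i,n}$. Since $\lowf_n$ is
monotone and $2$-Lipschitz, the term for $n$ in \eqref{eq:worth} is at least
$\lambda-39\eps$. This term depends only on the letters at the times in
$(n-R,n]$.

There are large times $s<s'\le s+N^R$ at which the same word of $R$ letters
starts. Letters contain the residue of the time, so $Q$ divides $s'-s$. Repeat
the letters from $s$ to $s'-1$ periodically in both directions. The new sequence
agrees with the old one from time $s$ to time $s'+R-1$. Hence each of its
factors of length $R$ occurs in the old sequence at a large time. We obtain a
schedule in the list with worth at least $\lambda-39\eps$.
\end{proof}

Let $v$ be $\val(G,f)$ in (L), and $\pval(G,T)$ in (P). By
Theorem~\ref{thm:char}, the largest worth in the list lies between $v-39\eps$
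and $v+2\eps$. Since worths can be approximated, we obtain the main result.

\begin{theorem}\label{thm:main}
Given a rational $\eps>0$, the following values of finite turn-based stochastic
games can be computed with error at most~$\eps$:
\begin{enumerate}
\item $\pval(G,T)$, for every game $G$ and nonempty set $T$ of states;
\item $\val(G,f)$, for every lazy game $G$ and score~$f$.
\end{enumerate}
In both cases one can compute a randomized finite-memory strategy that is
$\eps$-optimal against all strategies of the adversary. In the first case the
prediction is periodic.
\end{theorem}

By Proposition~\ref{prop:half}, the numbers $\max\{\val(G),1/2\}$ and
$\max\{\pval(G,L),1/2\}$ are equal. This gives the following consequence for the
norm.

\begin{corollary}
For every game $G$, the number $\max\{\val(G),1/2\}$ can be computed to any
precision. If $\val(G)>1/2$, then $\eps$-optimal finite-memory strategies for
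strong synchronization exist and can be computed. For a rational $\lambda>1/2$,
one can decide whether $\val(G)>\lambda$, under the promise that
$\val(G)\ne\lambda$.
\end{corollary}

For games that are not lazy, our proof does not cover the norm at values up to
$1/2$, or general scores. Such games may require resting in a set that has both
exits and a nontrivial period. Coarsening the clock of that set creates exits at
times for which the original strategy has no continuation. We do not know
whether finite memory is sufficient in that case. The complexity of the
approximation and the case of concurrent games also remain open.

\end{document}
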